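# Nested Coalition Formation with Bounded Coalition Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When the bound on coalition size grows, it is often desirable to merge the existing coalitions rather than break them up. This paper determines the cost of that requirement in additively separable hedonic games with symmetric, non-negative valuations. We seek nested partitions, one for each size bound $k=2,\dots,K$, each of which is good for its own bound.

The fraction of the optimal welfare that can be guaranteed at all levels simultaneously is $\Theta(1/\log K)$, in both weighted and unweighted graphs. Stability is more expensive. For a single bound, some partition leaves no coalition able to improve all its members by a factor greater than $2$. For nested partitions, we show that the best factor that can be guaranteed is $\Theta(\sqrt K)$ in the unweighted setting and $\Theta(K)$ in the weighted setting. The lower bounds for stability use only the levels $2$ and $K$.

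## 1 Introduction

Consider commuters who set out in small cars, transfer to vans, and finish the journey in buses. Each commuter enjoys the company of her friends, and people who have been seated together are never separated at a transfer. Can the seating be close to optimal at every stage? Can it be arranged so that, at every stage, no group would gain much by taking a vehicle of its own? The same questions arise when rooms are grouped into floors, or teams into departments.

Levinger, Hazon, Simola and Azaria [14] study one stage of this story: a hedonic game on a friendship graph, with coalitions of size at most $k$. Their Match and Merge (MnM) algorithm obtains at least $1/k$ of the optimal welfare. They also show that the core is non-empty once blocking requires an improvement by a factor greater than $2$.

MnM never splits a coalition, and it uses $k$ only to decide when to stop. Its rounds therefore form a *hierarchy*, a nested sequence of partitions with one level for each size bound. We ask how efficient and how stable the best hierarchy is.

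We begin with efficiency. We show that a non-increasing guarantee $\rho(k)$ is attainable in every graph, up to a constant factor, exactly when $\sum_j\rho(2^j)$ is bounded. For levels up to $K$, the best uniform guarantee is thus $\Theta(1/\log K)$.

We then turn to stability. Every unweighted graph has a hierarchy whose levels up to $K$ are all in the $200\sqrt K$-core, and no factor below $\lfloor\sqrt K/5\rfloor$ can be guaranteed. This hierarchy depends on $K$, and necessarily so: a factor of $O(k^{1-\varepsilon})$ at every level $k$ cannot be guaranteed for any $\varepsilon>0$.

In weighted graphs, pairing the agents greedily and never merging again gives the factor $K-1$. We prove that this is optimal up to a constant. If the first level must be in the core, it is exactly optimal, even on trees.

The following table summarizes the worst-case guarantees. Our constants are not optimized, and the improvement over MnM is asymptotic.

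| | A single size bound | Nested, for all bounds up to $K$ |
|---|---|---|
| Fraction of optimal welfare | $1$ | $\Theta(1/\log K)$ |
| Core factor, unweighted | at most $2$ | $\Theta(\sqrt K)$ |
| Core factor, weighted | at most $2$ | $\Theta(K)$ |

## 2 Related Work

Hedonic games go back to Drèze and Greenberg [8], and Bogomolnaia and Jackson [3] study the additively separable case. The closest work to ours is that of Levinger et al. [14], whose model we adopt. Bounded coalitions have also been studied in mechanism design [18], with agents arriving online [11], and through exact algorithms [10]. Li et al. [15] and Shah and Viswanathan [17] study the approximate core of balanced partitions. All these works seek a single partition.

Fanelli et al. [9] and Demeulemeester and Peters [7] bound the gain of large coalitions in a partition that is stable against small ones. The simple bound $k-1$ for greedy pairing is of this kind, and we do not claim it as new.

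The cost of nesting is known in clustering as the *price of hierarchy*. Dasgupta and Long [5] show that it is constant for the $k$-center and $k$-diameter objectives, and Arutyunova and Röglin [1] determine the constants. There the levels are indexed by the number of clusters, and the input is a metric. Hassin and Rubinstein [12] study one matching that is good for all cardinalities. The objective of Moseley and Wang [16] amounts to the sum of the welfare over all levels, and gives no guarantee for an individual level. We know of no earlier work that determines the price of hierarchy for the present model.

Two of our tools are standard: coverings of large girth, and iterated rounding in the manner of Beck and Fiala [2]. Lemma 6 is related to the search for regular subgraphs, which in general loses a logarithmic factor in the degree (Chakraborti et al. [4]). We need less than regularity, and give a direct proof that loses only a constant.

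## 3 Preliminaries

Let $G=(V,E)$ be an undirected graph on $n$ agents with positive edge weights. In the unweighted setting every weight is $1$. Write $W(v,S)$ for the total weight of the edges from $v$ to $S$. A partition is *$k$-bounded* if its coalitions have size at most $k$. The utility of $v$ in a partition $P$ is $u(v,P)=W(v,S)$, where $S$ is her coalition. We use the following concepts.

- The *welfare* of $P$ is $u(P)=\sum_v u(v,P)$. Its maximum over $k$-bounded partitions is $\mathrm{opt}_k$.
- For $\alpha\ge1$, a non-empty set $S$ *$\alpha$-blocks* $P$ if $W(v,S)>\alpha\,u(v,P)$ for all $v\in S$. A $k$-bounded partition is in the *$\alpha$-core* for the bound $k$ if no set of at most $k$ agents $\alpha$-blocks it. The *core* is the $1$-core.
- For $K\ge2$, a *$K$-hierarchy* is a sequence $(P_2,\dots,P_K)$ in which $P_k$ is $k$-bounded and every coalition of $P_k$ is contained in a coalition of $P_{k+1}$. The stability of $P_k$ always refers to the bound $k$.

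A partition of maximum welfare is in the $2$-core. Indeed, when $S$ breaks off, the welfare gains $\sum_{v\in S}W(v,S)$ and loses at most $2\sum_{v\in S}u(v,P)$. This is the argument of [14], and it also applies with weights.

All but one of our lower bounds use the following construction. A *block system* is a finite set of agents with a list of subsets, called *blocks*. Its incidence graph joins each block to its members. A *lift* replaces every agent and every block by the same number of copies, and every incidence by a perfect matching between the corresponding copies. A system is *$K$-sparse* if its incidence graph has no cycle of length at most $2K$. Two blocks then share at most one agent.

The *pieces* of a block $b$ in a partition $P$ are its non-empty intersections with the coalitions. Its *rank* $r(b,P)$ is the sum of $s-1$ over the sizes $s$ of its pieces. Merging coalitions never decreases a rank.

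**Lemma 1.** *Every block system has a $K$-sparse lift. In a $K$-sparse system with $n$ agents, every $K$-bounded partition $P$ satisfies $\sum_b r(b,P)\le n$.*

*Proof.* Let $I$ be the edge set of the incidence graph. Index the copies by $x\in\mathbb Z_2^I$. For each incidence $e=vb$, join $(v,x)$ to $(b,x+\mathbf 1_e)$. A cycle in this lift projects to a closed non-backtracking walk that uses every edge an even number of times. The walk contains a cycle, so the girth at least doubles. Repeating the construction proves the first statement.

For a coalition $C$, the incidence graph on $C$ and the blocks meeting $C$ is a forest, since a cycle in it would have length at most $2|C|$. Counting its edges gives $\sum_{b:\,b\cap C\ne\emptyset}(|b\cap C|-1)\le|C|-1$. Now sum over $C\in P$. ∎

## 4 Efficiency

**Definition.** A $K$-hierarchy is *$\rho$-efficient* if $u(P_k)\ge\rho(k)\,\mathrm{opt}_k$ for all $2\le k\le K$.

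### 4.1 Construction of an Efficient Hierarchy

We divide the agents among optimal partitions for the bounds $2,4,8,\dots$. The main difficulty is that much of the welfare of such a partition may lie in one coalition. We place suitable parts of all these exceptional coalitions in a single coalition that grows with $k$. We need two lemmas.

**Lemma 2.** *For $s\ge2$, we have $\mathrm{opt}_{2s}\le3\,\mathrm{opt}_s$.*

*Proof.* In an optimal $2s$-bounded partition, split each coalition of size $t>s$ uniformly at random into parts of sizes $h=\lceil t/2\rceil$ and $\lfloor t/2\rfloor$. Since $h\ge2$, two members stay together with probability $(h-1)/(2h-1)\ge1/3$. ∎

For a function $f$ on $V$, write $f(S)=\sum_{v\in S}f(v)$.

**Lemma 3.** *Given $f_1,\dots,f_L:V\to\mathbb R_{\ge0}$, there are sets $Y_0\subseteq Y_1\subseteq\cdots$ with $|Y_j\setminus Y_0|\le j$ such that, for $1\le i\le L$ and every $j\ge i$,*
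$$\tfrac18f_i(V)\le f_i(Y_j)\le\tfrac18f_i(V)+j\max_v f_i(v).$$

*Proof.* Let $x^{L+1}$ be the constant vector $1/8$. For $j=L,\dots,0$, consider the vectors $x\in[0,1]^V$ that agree with $x^{j+1}$ on its integral coordinates and satisfy $\sum_v f_i(v)x_v=f_i(V)/8$ for $1\le i\le j$. They form a polytope containing $x^{j+1}$. Let $x^j$ be an extreme point, and let $F_j$ be its set of fractional coordinates. Then $|F_j|\le j$ and $F_0\subseteq\dots\subseteq F_L$.

Put $F_j=F_L$ for $j>L$. Let $Y_0$ be the support of $x^0$, and let $Y_j=Y_0\cup F_j$. Outside $F_i$, the vector $x^i$ is the indicator of $Y_0$. Hence $\mathbf 1_{Y_j\setminus F_j}\le x^i\le\mathbf 1_{Y_j}$ for $j\ge i$, which gives both inequalities. ∎

**Theorem 4.** *Let $L=\lfloor\log_2K\rfloor$, and let $\rho$ be positive and non-increasing with $\sum_{j=1}^L\rho(2^j)\le1/35000$. Then every weighted graph has a $\rho$-efficient $K$-hierarchy.*

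*Proof.* We may assume that $G$ has an edge. Put $\theta_j=1728\,\rho(2^j)$. Then $\sum_j\theta_j\le1/20$, and monotonicity gives $j\theta_j\le1/20$.

For each *scale* $j=1,\dots,L$, let $Q_j$ be an optimal $2^j$-bounded partition. Keep only the edges inside its coalitions, and normalize their total weight to $1$. Under these weights, let $w_j(S)$ be the weight inside $S$, and let $W_j(v,S)$ be the weight from $v$ to $S$. Call $j$ *concentrated* if some coalition $H_j\in Q_j$ has $w_j(H_j)>\theta_j$, and *spread* otherwise.

**Step 1: reserving agents for the concentrated scales.** Apply Lemma 3 with $f_j(v)=W_j(v,H_j)$ for concentrated $j$, and $f_j(v)=W_j(v,V)$ for spread $j$. This gives sets $Y_j$. Apply it again with $g_j(v)=W_j(v,H_j\cap Y_j)$ for concentrated $j$, and $g_j=f_j$ for spread $j$. This gives sets $Y'_j$. The sets $Z_j=Y_j\cup Y'_j$ increase with $j$, and $|Z_j\setminus Z_0|\le2j$.

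For concentrated $j$, both $f_j$ and $g_j$ vanish outside $H_j$. Therefore
$$2w_j(H_j\cap Z_j)\ge g_j(Y'_j)\ge\frac{g_j(V)}8=\frac{f_j(Y_j)}8\ge\frac{f_j(V)}{64}\ge\frac{2\theta_j}{64}.\tag{1}$$

For spread $j$, we have $f_j(V)=2$ and $f_j(v)\le\theta_j$ for all $v$. Thus $f_j(Z_{2j})\le2(\frac14+2j\theta_j)\le\frac7{10}$, and the set $U_j=V\setminus Z_{2j}$ satisfies $w_j(U_j)\ge\frac3{10}$.

**Step 2: sharing agents among the spread scales.** Choose pairwise disjoint sets $A_j\subseteq U_j$, one for each spread scale, that maximize
$$\Phi=\sum_{j\text{ spread}}\min\{w_j(A_j),2\theta_j\}.$$
We claim that
$$w_j(A_j)\ge\theta_j\quad\text{for every spread }j.\tag{2}$$

Suppose that (2) fails for $j$. For each other spread scale $i$, put $\gamma_i=\min\{1,2\theta_i/w_i(A_i)\}$, with $\gamma_i=1$ if the denominator is zero. Give each $v\in A_i$ the price $\pi(v)=\gamma_iW_i(v,A_i)$, and give all remaining agents price zero. Then $\pi(V)\le4\sum_i\theta_i\le1/5$.

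For $0\le x\le w_i(A_i)$ we have $\min\{x,2\theta_i\}\ge\gamma_ix$, with equality at $x=w_i(A_i)$. Hence removing a set $S$ from all $A_i$ with $i\ne j$ decreases $\Phi$ by at most $\pi(S)$. On the other hand,
$$\sum_{C\in Q_j}\bigl(w_j(C\cap U_j)-w_j(C\cap A_j)\bigr)\ge\tfrac3{10}-\tfrac1{20}=\tfrac14.$$
So the term of some $C$ exceeds $\pi(C)$, by at least $1/(20n)$. Move $C\cap U_j$ into $A_j$. Since $w_j(C)\le\theta_j$, the new value of $w_j(A_j)$ is below $2\theta_j$, and the whole gain counts in $\Phi$. Thus $\Phi$ increases, a contradiction.

**Step 3: forming the hierarchy.** For spread $i$, call the non-empty sets $C\cap A_i$, with $C\in Q_i$, the *groups of scale $i$*. All groups are pairwise disjoint. Let $R_j$ be the union of $H_i\cap Z_i$ over the concentrated scales $i\le j$. Then $R_j\subseteq Z_j$ and $|R_j|<2^{j+1}$.

A group of scale $i$ avoids $Z_{2i}$. If it meets $R_j$, then $2i<j$ and it meets $Z_j\setminus Z_0$. So at most $2j$ groups meet $R_j$, and their total size is at most $2j\cdot2^{(j-1)/2}\le2^{j+1}$.

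Define the partition $\Pi_j$ as follows. One coalition consists of $R_j$ and the groups that meet it. Every other group of scale at most $j$ is a coalition, and the remaining agents are alone. These partitions are nested, $\Pi_j$ is $2^{j+2}$-bounded, and $\Pi_1$ is $2$-bounded. By (1) and (2), $u(\Pi_j)\ge\theta_j\,\mathrm{opt}_{2^j}/64$.

Set $P_k=\Pi_j$, where $j=1$ if $k<16$, and $2^{j+2}\le k<2^{j+3}$ otherwise. In both cases $2^j\le k<2^{j+3}$. Three applications of Lemma 2 give
$$u(P_k)\ge\frac{\theta_j}{64\cdot27}\,\mathrm{opt}_k=\rho(2^j)\,\mathrm{opt}_k\ge\rho(k)\,\mathrm{opt}_k.\qquad∎$$

For fixed $K$, a $(\rho/3)$-efficient hierarchy can be found in polynomial time. To obtain $Q_j$, use standard local search: start from a heaviest edge, and let a set of at most $2^j$ agents break off whenever this multiplies the welfare by more than $1+1/n$. This stops after $O(n\log n)$ moves. Summing the stopping condition over the optimal coalitions gives $\mathrm{opt}_{2^j}-2u(Q_j)\le u(Q_j)$, so only a factor $3$ is lost. Step 1 is linear programming, and the moves of Step 2 reach (2) within $2n$ iterations.

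### 4.2 Tightness of the Ratio

**Theorem 5.** *For every $K\ge4$ there is a weighted graph in which every $K$-hierarchy satisfies*
$$\sum_{i=1}^{\lfloor\log_4K\rfloor}\frac{u(P_{4^i})}{\mathrm{opt}_{4^i}}\le4.$$

*Proof.* Let $\ell=\lfloor\log_4K\rfloor$. Take $4^\ell$ agents and, for each $j=1,\dots,\ell$, partition them into blocks of size $4^j$, said to have *type $j$*. Pass to a $K$-sparse lift with $n$ agents. Make every block of type $j$ a clique with edge weights $2^{-j}$. The blocks of type $i$ partition the agents, so $\mathrm{opt}_{4^i}\ge\frac34n2^i$.

In $P_{4^i}$, a piece of a block of type $j$ has size $s\le\min\{4^i,4^j\}$. It contributes $s(s-1)2^{-j}\le(s-1)2^i2^{-|i-j|}$ to the welfare. Ranks are largest at level $K$, and $\sum_i2^{-|i-j|}\le3$. Lemma 1 therefore gives
$$\sum_i2^{-i}u(P_{4^i})\le3\sum_b r(b,P_K)\le3n.\qquad∎$$

Consequently, a non-increasing $\rho$ that is attainable in every graph satisfies $\sum_j\rho(2^j)\le9$. The best uniform ratio is $\Theta(1/\log K)$. Among guarantees that do not depend on $K$, the ratio $c_\varepsilon/(\log k)^{1+\varepsilon}$ is attainable for every $\varepsilon>0$ with a suitable $c_\varepsilon>0$, while $c/\log k$ is not attainable for any $c>0$. Appendix A.1 proves Theorem 5 for unweighted graphs, with a larger constant.

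## 5 Stability

Nesting already matters for four mutual friends. With two seats per vehicle, the core requires two pairs. With three seats these pairs cannot merge, and any three agents could double their utilities.

### 5.1 The Unweighted Setting

Fix $a=\lceil\sqrt{128K}\rceil$ and $\alpha=16a\le200\sqrt K$. A *team* is a non-empty set of at most $2a$ agents whose induced graph has a perfect matching. Its *strength* is the minimum degree of that graph. A team can thus be assembled from pairs of friends. We first show that every sufficiently dense set of at most $K$ agents contains a strong team.

**Lemma 6.** *Let $H$ be a graph with at most $K$ vertices and minimum degree greater than $\alpha$. Then $H$ contains a team $T$ whose strength is at least $\deg_H(v)/\alpha$ for every $v\in T$.*

*Proof.* **Choosing a degree scale.** Let $H$ have $s$ vertices and $e>8as$ edges. Order the vertices by non-increasing degree, and cut the order into intervals of length $a$, the last possibly shorter. Let $\Delta_i$ be the largest degree in interval $i$. Comparing each interval with the previous one gives $\sum_{i\ge2}a\Delta_i\le2e$.

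At most $as$ edges meet the first interval, and at most $as/2$ edges lie inside intervals. More than $3e/4$ edges remain. Hence some interval $i\ge2$ sends at least $3a\Delta_i/8$ edges to the union $A$ of the later intervals.

Put $\Delta=\Delta_i$. Let $B$ consist of the vertices of this interval that have at least $\Delta/8$ neighbors in $A$. Then $|B|\le a$, at least $a\Delta/4$ edges join $A$ and $B$, and all vertices of $A\cup B$ have degree at most $\Delta$.

Set $t=\lceil\Delta/\alpha\rceil$ and $q=32t$. It suffices to find a team of strength at least $t$ in $A\cup B$. Since $\Delta>\alpha$, we have $q\le4\Delta/a$, and so
$$qK\le a\Delta/32.\tag{3}$$

**Marking edges.** Start with $X=\emptyset$ and no marked edges. Call a vertex of $B$ *full* if it has $q$ marked edges. While some vertex of $A\setminus X$ has at least $2q$ non-full neighbors in $B$, add it to $X$ and mark its edges to exactly $2q$ of them.

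At the end there are $2q|X|$ marked edges, so at most $2|X|$ vertices are full. Count the edges between $A$ and $B$ according to whether they meet a full vertex, meet $X$, or do neither. This gives
$$a\Delta/4\le2\Delta|X|+\Delta|X|+2qK.$$
By (3), $|X|\ge a/16$.

**Pruning.** Maintain three sets, initially $A'=A$, $X'=X$ and $B'=B$. Apply the following rules for as long as possible. Each rule changes only the set from which it deletes.

1. Delete from $A'$ a vertex with fewer than $t$ neighbors in $B'$.
2. Delete from $X'$ a vertex with fewer than $q$ marked edges to $B'$.
3. Delete from $B'$ a vertex with fewer than $t$ marked edges to $X'$.
4. Delete from $B'$ a vertex with fewer than $\Delta/16$ neighbors in $A'$.

We count the marked edges between $X'$ and $B'$ that are lost. Rule 2 destroys at most $q|X|$ of them, and rule 3 at most $ta\le q|X|/2$.

A vertex deleted by rule 4 has lost more than $\Delta/16$ neighbors through rule 1. Rule 1 removes at most $tK$ edges between $A'$ and $B'$ in total. By (3), rule 4 therefore deletes at most $16tK/\Delta\le a/64\le|X|/4$ vertices, and destroys at most $q|X|/4$ marked edges. In all, fewer than $2q|X|$ marked edges are lost, so $B'\ne\emptyset$.

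**Matching.** At the end $X'\subseteq A'$, since a surviving vertex of $X'$ always had at least $q\ge t$ neighbors in $B'$. Every vertex of $X'$ has at least $q$ marked edges to $B'$, and every vertex of $B'$ has at most $q$ marked edges. By Hall's theorem, $X'$ can be matched into $B'$.

Every vertex of $B'$ has at least $\Delta/16>a\ge|B'|$ neighbors in $A'$. The matching therefore extends greedily to a matching of all of $B'$ into $A'$. Its vertex set $T$ is a team containing $X'\cup B'$. Since rules 1 and 3 no longer apply, the strength of $T$ is at least $t$. ∎

**Algorithm 1: Pack and Recruit**

1. While the remaining agents span an edge, select a strongest team among them and remove it. Let $I$ be the independent set that is left.
2. For $k<2a$, let $P_k$ consist of the pairs of a fixed perfect matching of each selected team, with the agents of $I$ alone.
3. Perform rounds of recruitment. In each round, the original team members act in turn. Each adds to her coalition one not yet recruited neighbor from $I$, if there is one.
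4. For $2a\le k\le K$, let $P_k$ consist of the selected teams with their recruits from the first $\lfloor k/(2a)\rfloor-1$ rounds. All other agents are alone.

**Theorem 7.** *In the unweighted setting, Algorithm 1 returns a $K$-hierarchy in which every level is in the $200\sqrt K$-core. It runs in polynomial time for fixed $K$.*

*Proof.* The partitions are nested. For $k\ge2a$, the coalitions of $P_k$ have size at most $2a\lfloor k/(2a)\rfloor\le k$. Teams can be found by enumeration.

Let $\lambda(v)$ be the strength of the selected team containing $v$, and let $\lambda(v)=0$ for $v\in I$. Every team $T$ has a member $v$ with $\lambda(v)$ at least the strength of $T$. Indeed, $T$ meets a selected team because it spans an edge, and $T$ was available when the first such team was selected.

Suppose that $S$, with $|S|\le k$, $\alpha$-blocks $P_k$. Every member of $S$ has a neighbor in $S$. If $k<2a$, then $S$ contains a team member, because $I$ is independent. Her utility is $1$, and she would obtain less than $k<\alpha$. This is a contradiction.

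Now let $k\ge2a$. Suppose that $S$ contains an agent of $I$ who is still alone. Any neighbor $v\in S$ of this agent is a team member who recruited in every round so far. Hence $u(v,P_k)\ge\lfloor k/(2a)\rfloor\ge k/(4a)$, and $\alpha\,u(v,P_k)\ge4k$. This is again a contradiction.

Otherwise every $v\in S$ has utility at least $\max\{1,\lambda(v)\}$. In particular, $G[S]$ has minimum degree greater than $\alpha$. The team given by Lemma 6 contains an agent $v$ with $W(v,S)\le\alpha\lambda(v)\le\alpha\,u(v,P_k)$, so $S$ does not block. ∎

The lower bound rests on the following observation. An agent who has already been paired must bring her partner into every later coalition, although the partner may have no other friend there. We allow weights in the construction so that it can be reused.

**Lemma 8.** *Let $h,D$ be positive integers with $h(8D+1)\le K$, and let $\omega\ge1$. There is a graph with weights in $\{1,\omega\}$ that has the following property. If the level $P_2$ of a $K$-hierarchy is in the $\gamma$-core for some finite $\gamma$, then $P_K$ is not in the $\beta$-core for any $\beta<\min\{h\omega,D/3\}$.*

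*Proof.* Take $8hD$ agents, called *riders*, and partition them into *pair blocks* of size two. Add $D$ *hub blocks*, each consisting of all the riders and $h$ new agents, called its *hosts*. Pass to a $K$-sparse lift with $N$ riders. It has $N/8$ hosts. Each rider is in one pair block and $D$ hub blocks, and each host is in one hub block.

Join the two riders of each pair block by an edge of weight $1$. Within each hub block, join every host to every rider by an edge of weight $\omega$.

In $P_2$, every edge has an endpoint with positive utility, since otherwise its endpoints would $\gamma$-block. So if a pair block is not a coalition, one of its riders is paired with a host. Thus at least $N/2-N/8=3N/8$ pair blocks have rank $1$ in $P_2$, and hence in $P_K$. By Lemma 1, the total rank of the hub blocks in $P_K$ is at most $9N/8-3N/8=3N/4$.

For a hub block $b$, let $y_b$ count its riders that share a coalition of $P_K$ with one of its hosts. Then $y_b\le r(b,P_K)$, so $\sum_b y_b\le3N/4$.

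Call a rider *neglected* if her coalition contains no host adjacent to her. At least $N/4$ riders are neglected. If $z_b$ counts the neglected riders of $b$, then $\sum_b z_b\ge DN/4>\beta\sum_b y_b$. Hence some hub block has $z_b>\beta y_b$.

Its hosts and neglected riders form a set of at most $K$ agents. In this set, each host improves from at most $\omega y_b$ to $\omega z_b$. Each rider improves from at most $1$ to at least $h\omega$. The set therefore $\beta$-blocks $P_K$. ∎

**Theorem 9.** *For every $K\ge25$ there is an unweighted graph in which no $K$-hierarchy has both $P_2$ and $P_K$ in the $\beta$-core, for any $\beta<\lfloor\sqrt K/5\rfloor$.*

*Proof.* Apply Lemma 8 with $h=\lfloor\sqrt K/5\rfloor$, $D=3h$ and $\omega=1$. The size condition holds because $h(24h+1)\le25h^2\le K$. ∎

### 5.2 The Weighted Setting

*Greedy pairing* repeatedly pairs the endpoints of a heaviest edge between unpaired agents, and uses the resulting partition at every level. In the worst case, merging cannot improve its factor by more than a constant.

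**Theorem 10.** *In the weighted setting, greedy pairing is in the $(k-1)$-core at every level $k$. Conversely, for every $K\ge9$ there is a weighted graph in which no $K$-hierarchy has both $P_2$ and $P_K$ in the $\beta$-core, for any $\beta<\frac13\lfloor(K-1)/8\rfloor$.*

*Proof.* Under greedy pairing, every edge has an endpoint whose utility is at least the weight of that edge. Apply this to a heaviest edge inside a potential blocking set of size at most $k$. That endpoint improves by a factor of at most $k-1$.

For the converse, apply Lemma 8 with $h=1$, $D=\lfloor(K-1)/8\rfloor$ and $\omega=K$. ∎

Greedy pairing is in the core at level $2$. Subject to this requirement, its factor cannot be improved at all.

**Theorem 11.** *For every $K\ge3$ and $1\le\beta<K-1$, there is a weighted tree with no $K$-hierarchy in which $P_2$ is in the core and $P_K$ is in the $\beta$-core.*

*Proof.* Choose $\varepsilon>0$ with $\beta(1+\varepsilon)<K-1$, and put $\mu=1/(K-1)$. The tree is built from *couples* $(x,y)$ of depths $0,\dots,K$, starting with one couple of depth $0$. In a couple of depth $i$, the edge $xy$ has weight $(1+\varepsilon)\mu^i$. If $i<K$, then $y$ also has $K-1$ *children*, joined to her by edges of weight $\mu^i$. Each child is the first member of a new couple of depth $i+1$.

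By induction on the depth, every couple is a coalition of $P_2$. Indeed, suppose that this holds for depths below $i$, and that a couple $(x,y)$ of depth $i$ is separated. Then $x$ has utility $0$ and $y$ has utility at most $\mu^i$, so they block.

Consider a couple $(x,y)$ of depth $i<K$, and suppose that the coalition of $y$ in $P_K$ contains none of her children. Her utility is $(1+\varepsilon)\mu^i$, and each child has utility $(1+\varepsilon)\mu^{i+1}$. By forming a coalition, these $K$ agents would all improve by the factor $(K-1)/(1+\varepsilon)>\beta$.

Thus every such $y$ shares her coalition with a child, and hence with that child's partner. The coalition of the first couple then contains a couple of every depth. It has more than $K$ members, a contradiction. ∎

Here the entire loss is caused by nesting. A hedonic game whose coalitions must be connected in a tree has a non-empty core [6, 13]. Ranking oversized coalitions last, and noting that each component of a blocking set also blocks, shows that this tree has a non-empty core for every single size bound.

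## 6 Conclusions and Future Work

We have determined, up to constant factors, the cost of never splitting a coalition as the size bound grows to $K$. It is logarithmic for welfare, of order $\sqrt K$ for the unweighted core, and linear for the weighted core.

Several questions remain. The leading constants are unknown, and exact values for small $K$ would be of practical interest. Our constructions for Theorems 4 and 7 run in polynomial time only for fixed $K$. Most of our lower-bound graphs are very large compared with $K$, so better guarantees may hold in terms of the number of agents. Finally, we do not know whether one hierarchy can attain the optimal orders for efficiency and stability together.

## A Additional Results

We use two standard bounds for a binomial variable $X$ with mean $\nu$. For $y\ge\nu$ we have $\Pr[X\ge y]\le(e\nu/y)^y$. Also, $\Pr[X<\nu/2]\le e^{-\nu/8}$.

### A.1 Tightness of the Welfare Ratio in the Unweighted Setting

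**Theorem 12.** *Theorem 5 holds for an unweighted graph, with the bound $1152$ in place of $4$.*

*Proof.* For $m=4^j$ with $j\ge1$, we first find a graph $B_j$ on $m$ vertices with at least $\frac3{16}m^{3/2}$ edges, in which every set of $s\ge2$ vertices spans at most
$$y_s=18s\bigl(s/\sqrt m+s^{1/4}\bigr)$$
edges.

Choose each edge independently with probability $p=m^{-1/2}$. The expected number of edges is at least $\frac38m^{3/2}$. By Chebyshev's inequality, the first requirement fails with probability at most $2/3$.

For a fixed set of size $s$, the expected number $\nu$ of edges satisfies $e\nu/y_s\le\min\{1/e,sp\}$. If $s\le m^{1/4}$, the set violates its bound with probability at most $m^{-18s/4}$. Otherwise the probability is at most $\exp(-18sm^{1/16})$. Both are at most $m^{-3s}$, since $\ln m\le6m^{1/16}$. As $\sum_{s\ge2}m^sm^{-3s}<1/3$, the graph $B_j$ exists.

Use the block system of Theorem 5, and place a copy of $B_j$ on each block of type $j$. Then $\mathrm{opt}_{4^i}\ge\frac38n2^i$. In $P_{4^i}$, a piece of size $s\ge2$ of a block of type $j$ contributes at most
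$$2y_s\le72(s-1)\,2^i\bigl(2^{-|i-j|}+2^{-i/2}\bigr)$$
to the welfare. The last factor sums to less than $6$ over $i\ge1$. Lemma 1 gives $\sum_i2^{-i}u(P_{4^i})\le432n$, and the theorem follows. ∎

### A.2 Stability without a Known Largest Bound

In the unweighted setting, level $k$ of MnM is in the $(k-1)$-core, because the first round gives positive utility to an endpoint of every edge. We show that no guarantee that is independent of $K$ has a smaller exponent.

**Theorem 13.** *For every $\varepsilon\in(0,1)$ and $C\ge1$, there are an integer $K$ and an unweighted graph with no $K$-hierarchy in which every $P_k$ is in the $Ck^{1-\varepsilon}$-core.*

*Proof.* Fix an integer $d>3/\varepsilon$. Let $m$ be a sufficiently large integer, and put $K=m^d$ and $p=m^{-2}$. There is a graph $B$ on $K$ vertices in which:

- every set of $s\le m$ vertices spans at most $2ds$ edges;
- every set of at least $K/2$ vertices spans at least $pK^2/20$ edges.

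Indeed, a random graph with edge probability $p$ fails the first property with probability at most $\sum_{s\ge2}K^sm^{-2ds}$. It fails the second with probability at most $2^Ke^{-pK^2/80}$. Both bounds tend to zero as $m$ grows.

Take $K$ agents, one *large* block containing all of them, and a partition of them into *small* blocks of size $m$. Pass to a $K$-sparse lift with $n$ agents. Place a copy of $B$ on each large block and a clique on each small block. Suppose that a hierarchy as in the statement exists.

In each small block, fewer than $m/20$ agents have utility below $100d$ in $P_m$. Otherwise these agents would $Cm^{1-\varepsilon}$-block, as $m$ is large. The large blocks contribute at most $4dn$ to $u(P_m)$, so at most $n/20$ agents receive $80d$ or more from them.

Thus at least $9n/10$ agents receive more than $20d$ from their small block, and in particular lie in pieces of size at least $6$. The small blocks therefore have total rank at least $\frac56\cdot\frac9{10}n=\frac34n$ in $P_m$, and hence in $P_K$.

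By Lemma 1, the large blocks have total rank at most $n/4$ in $P_K$. So at most $n/2$ agents share a coalition with another member of their large block. Some large block consequently has at least $K/2$ members with utility below $m$.

These members span at least $pK^2/20$ edges. Repeatedly deleting vertices of degree below $pK/20$ leaves a non-empty set. All its members would improve by a factor greater than
$$\frac{pK}{20m}=\frac{K^{1-3/d}}{20},$$
which exceeds $CK^{1-\varepsilon}$ for large $m$. This is a contradiction. ∎
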